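\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\optim}{{\rm OPT}}
\newcommand{\algor}{{\rm ALG}}
\newcommand{\Choose}{\textnormal{\textsc{Choose}}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Prefetching with Bounded Bandwidth in the Stochastic Input Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mari, Mukherjee, Ren and Sankowski asked for a good algorithm for stochastic paging when, after each request, $p$ of the $k$ cached pages may be swapped for free. The cases of no prefetching ($p=0$) and unrestricted prefetching ($p=k$) are classical. In between, an algorithm has to divide its bandwidth between the next request and requests that are far away.

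Our first contribution is an algorithm for every random source whose next request can be sampled given the past. For fixed $\eps,\gamma,c>0$, large $k$ and any $p\ge1$, its fault rate is at most $1+\eps$ times that of the best online algorithm with cache size $k$ and bandwidth $p$, plus $k^{-c}$. It uses a cache of size $(1+\eps)k$, bandwidth $O(p\log^{1+\gamma}k)$, and expected time polynomial in $k$ per request. The guarantee does not depend on the number of pages, states or cores.

Our second contribution shows that the bandwidth overhead cannot be made constant unless ${\rm NP}\subseteq{\rm BPP}$. For all constants $\alpha$ and $\beta$, it is NP-hard to distinguish finite-state Markov sources that can be served at fault rate zero with cache size $k$ and bandwidth $1$ from those that force a constant fault rate even with cache size $\alpha k$ and bandwidth $\beta$.
\end{abstract}

\section{Introduction}
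\label{section-intro}
A storage system hides latency in two ways. It keeps useful pages in a cache, and it uses the time between requests to load pages that may be needed later. Mari, Mukherjee, Ren and Sankowski \cite{mari} analysed the first mechanism for independent requests following the power laws seen in multi-core systems. They closed with two directions. One is to allow dependent requests, as in Markov paging. The other is to design a good \emph{prefetching} algorithm for stochastic input, when $p$ pages can be swapped at no cost after each request.

These two directions belong together. If the requests are independent, then one free swap suffices to keep the $k$ most likely pages in the cache before every request, which is optimal among online algorithms. With dependent requests, an algorithm must plan ahead. Consider a source that repeatedly picks one of $k/4$ index pages, requests it $k/2$ times, and then requests a random page from a set of $k/2$ pages private to that index. With $p=1$, every such request can be anticipated by loading the set during the wait. An algorithm that looks only one request ahead misses almost all of them, even with bandwidth $\sqrt{k}$. Yet its hit rate is $1-O(1/k)$. To tell the two algorithms apart, a guarantee has to count faults, and its additive error has to be polynomially small in $k$.

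This leads to the following question: {\em can an efficient algorithm with little bandwidth nearly match the fault rate of the best prefetching algorithm?} We show that it can with slightly more than a logarithmic factor of extra bandwidth, and that no constant factor suffices.
\begin{itemize}
\item[-] Given a sampler for the source, we obtain in polynomial time a fault rate within a factor $1+\eps$ of the online optimum, up to an additive $1/{\rm poly}(k)$. The cache is larger by a factor $1+\eps$ and the bandwidth by a factor $O(\log^{1+\gamma}k)$, for any fixed $\eps,\gamma>0$ (Theorem \ref{theorem-upper}).
\item[-] Unless ${\rm NP}\subseteq{\rm BPP}$, no such guarantee is possible when the cache and the bandwidth are enlarged by constant factors, even if $1+\eps$ is replaced by an arbitrary constant. This holds for $p=1$ and explicitly given Markov sources (Theorem \ref{theorem-lower}).
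\item[-] The algorithm applies to any number of cores running their own Markov sources. It also works with a learned sampler, at an extra cost governed by the sampler's excess logarithmic loss.
\end{itemize}

\paragraph{The prefetching problem.}
Requests $\sigma_1,\sigma_2,\dots$ refer to pages of a finite set $\M$. A \emph{$(k,p)$-algorithm} is an online algorithm with an initially empty cache of size $k$. If $\sigma_t$ is not in the cache, the algorithm pays $1$ for a \emph{fault} and loads $\sigma_t$, evicting a page if necessary. After each request it may, for free, evict any pages and load up to $p$ further pages. We call $p$ the \emph{bandwidth}. If $A_t$ denotes the cache just before request $t+1$, then
\begin{equation}\label{eq-speed}
|A_t|\le k\qquad\text{and}\qquad |A_t\setminus A_{t-1}|\le p+1 .
\end{equation}

\paragraph{Stochastic input model.}
A \emph{source} is an arbitrary random request sequence that does not depend on the actions of the algorithm. A request may carry side information, such as the core that issued it. The \emph{history} at time $t$ consists of everything observed up to request $t$. A \emph{sampler} takes a history and extends it by one request drawn from the correct conditional distribution. A call to the sampler counts as one time step.

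A \emph{Markov source} \cite{vitter} has finitely many states and a given initial state. Each transition has a probability and requests a page, and the transitions leaving a state request distinct pages, so the state is always known.

For $p\ge1$, an offline algorithm faults only on the first request, so a ratio against the offline optimum carries no information. As in Markov paging \cite{karlin}, we compare with the best online algorithm. Let $\E^n_\sigma[\algor(\sigma)]$ be the expected cost of $\algor$ on the first $n$ requests. Let $\optim_n(k,p)$ be its minimum over all $(k,p)$-algorithms, which may know the source and use unlimited computation. The \emph{fault rate} of $\algor$ is $\limsup_n \E^n_\sigma[\algor(\sigma)]/n$.

\paragraph{Related works.}
For $p=0$ and independent requests, see \cite{mari} and the recent bounds of Kumar et al.\ \cite{kumar}. For Markov paging, the online optimum can be approximated within a constant factor in polynomial time, with no extra resources \cite{karlin,lund,pabbaraju}. Theorem \ref{theorem-lower} shows that, for Markov sources, a single free swap per request destroys this property. Coester and Tudose \cite{coester} compute nearly optimal policies for Markov task systems in time polynomial in the number of configurations, which for caches is exponential in $k$.

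Vitter and Krishnan \cite{vitter} solved the case $p=k$, known as pure prefetching. There it is optimal to load the $k$ most likely next pages, and the task is to learn them. Limited loading speed has been studied for known request sequences \cite{cao,albers}. The model closest to ours is the surveillance game of Fomin et al.\ \cite{fomin}, in which a surfer walks on a known graph, the cache is unbounded, and no fault is allowed. They prove NP-hardness and PSPACE-hardness of finding the least sufficient bandwidth. We are not aware of an earlier polynomial-time guarantee on the number of faults for general Markov sources with bandwidth $p\cdot{\rm polylog}(k)$, or of earlier hardness under arbitrary constant augmentation.

The fractional version of our problem is a multistage stochastic program. The sampling methods of Swamy and Shmoys \cite{swamy} and of Lan and Zhou \cite{lan} take polynomial time for a fixed number of stages. Zhang and Jaillet \cite{zhang} handle many stages at a fixed additive accuracy per stage. We need both a growing number of stages and a polynomially small error.

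Our algorithm builds on several known ideas. We use projected online gradient steps \cite{zinkevich}, applied to caching in \cite{paschos}, and we nest them as in \cite{lan}. Random truncation of a simulation appears in \cite{rhee}. In the lower bound, the adversary is inspired by cup games \cite{dietz}, and the decoding step follows the pattern used for hypergraph vertex cover \cite{dinur}.

\paragraph{Organization.}
Section \ref{section-theory} states and proves the two theorems. Sections \ref{section-multi-core} and \ref{section-learned} treat multi-core systems and learned samplers. Section \ref{section-conclusion} discusses what remains open. A routine rounding lemma is proved in Appendix \ref{appendix-rounding}.

\section{Theoretical results}
\label{section-theory}
We prove the following two results.

\begin{theorem}\label{theorem-upper}
Fix constants $\eps,\gamma\in(0,1]$ and $c\ge1$. For every sufficiently large $k$ and every $p\ge1$, there is a randomized online algorithm $\algor$ with cache size at most $(1+\eps)k$ and bandwidth $O(p\log^{1+\gamma}k)$ such that, for every source given by a sampler and every $n$,
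\[
\E^n_\sigma[\algor(\sigma)]\le(1+\eps)\cdot\optim_n(k,p)+\frac{n}{k^{c}}+k .
\]
The algorithm takes $k$ and $p$ as input and spends expected time $k^{O(c+1/\gamma)}$ per request.
\end{theorem}

\begin{theorem}\label{theorem-lower}
For all integers $\alpha,\beta\ge1$ there is a constant $\delta>0$ for which the following problem is NP-hard. Given $k$ and an explicit Markov source, distinguish between
\begin{itemize}
\item[-] {\rm Yes:} $\optim_n(k,1)\le k$ for all $n$;
\item[-] {\rm No:} $\optim_n(\alpha k,\beta)\ge\delta n-1$ for all $n$.
\end{itemize}
Consequently, unless ${\rm NP}\subseteq{\rm BPP}$, Theorem \ref{theorem-upper} does not hold with cache size $\alpha k$ and bandwidth $\beta p$, whatever constant multiplies $\optim_n(k,p)$.
\end{theorem}

\noindent{\bf Technical Overview.}
By (\ref{eq-speed}), the cache of the optimal algorithm changes slowly. We cut time into nested blocks of lengths $1,d,\dots,d^J$, with $d\approx\log^\gamma k$ and $J=O(\log k/\log\log k)$. The optimal cache is then covered by one set per level: a set of size $k$ chosen when the longest block starts, and smaller corrections chosen when the shorter blocks start. We compute fractional versions of these sets. Loading them causes bursts, which disappear when we average over all shifts of the blocks.

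It remains to solve a stochastic covering problem with $J+1$ stages. Estimating every stage to accuracy $k^{-c}$ by nested sampling would take time $k^{\Theta(J)}$. Instead, each level runs gradient steps until it has seen a fixed number of \emph{nonzero} gradients, much as a phase of a marking algorithm ends after a fixed number of distinct pages. The error is then proportional to the gradient mass, and the extra $\eps$ fraction of space pays for it. If a run has $N$ rounds, the level above needs its average gradient. We report the \emph{sum} of the gradients with probability $1/N$, which can be done by abandoning most runs early. Each level then multiplies the expected work by only $O(\log k)$, and $(\log k)^{O(J)}$ is polynomial.

For Theorem \ref{theorem-lower}, the source publicly displays the moves of many prefetching strategies of bandwidth $1$. Each is correct for a different content of the cache. A matching argument shows that an algorithm of bandwidth $\beta$ can avoid faults only if $\beta+1$ of these strategies together cover what it lacks. This short list of strategies can be decoded into a solution of Label Cover.

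\subsection{Proof of Theorem \ref{theorem-upper}}
\label{section-upper}
We assume that $\eps\le1/2$ is rational and obtain cache size $(1+8\eps)k$; rescaling $\eps$ gives the theorem. Put
\[
q=p+1,\qquad d=\lceil\ln^\gamma k\rceil,\qquad T=\lceil k^{c+2+3/\gamma}\rceil .
\]
Let $J$ be the largest integer $j\ge0$ with $qd^j\le\eps k$, and let $J=0$ if there is none. Define
\[
a_j=qd^{j+1}\ \ (0\le j<J),\qquad a_J=k,\qquad B_j=(1+\eps)a_j .
\]
The sequence $a_j$ is nondecreasing. Since $d^J\le k$ and $qd^{J+1}>\eps k$, we have
\begin{equation}\label{eq-budgets}
J\le\frac{\ln k}{\gamma\ln\ln k},\qquad
\sum_{j=0}^J B_j\le(1+\eps)(1+2\eps)k,\qquad
\sum_{j=0}^J\frac{B_j}{d^j}\le2qd\Big(J+\frac1\eps\Big).
\end{equation}

\paragraph{Fractional algorithms.}
All vectors are indexed by pages. A \emph{fractional algorithm} starts with $f_0=0$ and computes a vector $f_t\ge0$ after request $t$. It pays $(1-f_{t-1}(\sigma_t))^+$ for request $t$. It has size $K$ and bandwidth $P$ if always $\|f_t\|_1\le K$ and $\|(f_t-f_{t-1})^+\|_1\le P$. The next lemma is proved in Appendix \ref{appendix-rounding}.

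\begin{lemma}\label{lemma-rounding}
Let $K'=\lfloor(1+\eps)K+\eps^{-1}\ln T\rfloor$ and $P'=\lfloor(1+\eps)P+\eps^{-1}\ln T\rfloor$. A fractional algorithm of size $K$ and bandwidth $P$ can be rounded online, with polynomial overhead, to a $(K',P'+2)$-algorithm whose expected cost on each request is larger by at most $2(K'+1)/T$.
\end{lemma}

\paragraph{Blocks and nodes.}
Fix a \emph{shift} $\ell\in\{1,\dots,d^J\}$. For $0\le j\le J$, the \emph{blocks} of level $j$ are the intervals $\{\tau+1,\dots,\tau+d^j\}$ with $\tau\ge\ell$ and $\tau\equiv\ell\pmod{d^j}$. A \emph{node} $v$ of level $j$ is such a block together with a history at time $\tau(v)=\tau$. Nodes of level $J$ are \emph{roots}.

For $j\ge1$, a \emph{random child} of $v$ is obtained by choosing one of the $d$ sub-blocks uniformly and extending the history with the sampler up to the start of that sub-block. For $j=0$, a random child is obtained by extending the history by one request. Such a child is a \emph{leaf} and has level $-1$. Every node determines its ancestors.

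We will design a randomized procedure $\Choose(v,x)$ that returns a vector $y\ge0$ to be held during the block of $v$. Here $x\ge0$ is the sum of the vectors chosen at the proper ancestors of $v$. The resulting cost per request is given by
\[
F(v,x)=\begin{cases}
(1-x(i))^+&\text{if $v$ is a leaf whose last request is $i$,}\\
\E\,F\big(w,\,x+\Choose(v,x)\big)&\text{otherwise,}
\end{cases}
\]
where $w$ is an independent random child of $v$.

Fix any deterministic $(k,p)$-algorithm, with caches $A_t$, and call it the \emph{reference algorithm}. For a leaf $v$, let $F^*(v)=1$ if the reference algorithm faults on the last request of $v$, and $F^*(v)=0$ otherwise. For other nodes, let $F^*(v)=\E F^*(w)$.

\begin{proposition}\label{proposition-choose}
There is a procedure $\Choose$, independent of the reference algorithm, that at level $j$ returns a vector with $\|y\|_1\le B_j$, and such that every root $v$ satisfies
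\[
F(v,0)\le(1+\eps)F^*(v)+\tfrac12k^{-c}.
\]
Each call along a path from a root takes expected time $k^{O(c+1/\gamma)}$.
\end{proposition}

We first explain why this proposition implies the theorem.

\begin{proof}[Proof of Theorem \ref{theorem-upper}]
For every shift $\ell$, call $\Choose$ at the start of every block, using the actual history. When several blocks start together, treat the higher levels first. Let $f^\ell_t$ be the sum of the $J+1$ vectors chosen for the blocks containing $t+1$, with $f^\ell_t=0$ for $t<\ell$. Our fractional algorithm is
\[
f_t=d^{-J}\sum_{\ell=1}^{d^J}f^\ell_t .
\]
Its size is at most $\sum_jB_j$. At any time, at most a $d^{-j}$ fraction of the shifts replace their vector of level $j$. Hence its bandwidth is at most $\sum_jB_j/d^j$.

Take as reference algorithm one attaining $\optim_n(k,p)$. It may be assumed deterministic, as a randomized algorithm is a mixture of deterministic ones. Fix a shift and a block $I$ of level $J$, and let $v$ be the root given by the actual history. For a uniformly random $t\in I$, the actual nodes above request $t$ are distributed as a path of random children from $v$. So the expected cost of $f^\ell$ on $I$ is $d^J\,\E F(v,0)$, and that of the reference algorithm is $d^J\,\E F^*(v)$.

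Sum Proposition \ref{proposition-choose} over the blocks of level $J$ contained in $\{1,\dots,n\}$. These omit at most $2d^J\le k$ requests. Thus $f^\ell$ has expected cost at most $(1+\eps)\optim_n(k,p)+\frac12nk^{-c}+k$. By convexity of $u\mapsto(1-u)^+$, the same bound holds for $f$.

Finally, apply Lemma \ref{lemma-rounding}. By (\ref{eq-budgets}) and $\ln T=O(\log k)$, for large $k$ the cache size is at most $(1+8\eps)k$, the bandwidth is $O(p\log^{1+\gamma}k)$, and the rounding adds at most $\frac12k^{-c}$ per request. Each request causes at most $(J+1)k$ calls to $\Choose$.
\end{proof}

\subsection{Proof of Proposition \ref{proposition-choose}}
\label{section-choose}
Set $\eta=\eps/(3(J+1))$ and $\Lambda=\lceil4\eta^{-2}\ln T\rceil$. Starting from $M_{-1}=G_{-1}=1$, define for $0\le j\le J$
\[
M_j=5\Lambda M_{j-1},\qquad
D_j=\Big\lceil\frac{\Lambda a_jM_{j-1}}{G_{j-1}}\Big\rceil,\qquad
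G_j=D_jG_{j-1}.
\]
A nonzero gradient of level $j$ will have mass $G_j$ and entries at most $M_j$. If $G_{j-1}\le a_jM_{j-1}$, then
\begin{equation}\label{eq-G}
D_j\ge\Lambda\qquad\text{and}\qquad\Lambda a_jM_{j-1}\le G_j\le2\Lambda a_jM_{j-1}\le a_jM_j .
\end{equation}
The hypothesis holds for $j=0$ and $a_j$ is nondecreasing, so (\ref{eq-G}) holds for all $j$ by induction. By (\ref{eq-budgets}), we have $5\Lambda\le\ln^3k$ for large $k$, and therefore
\begin{equation}\label{eq-GJ}
G_J\le k(5\Lambda)^{J+1}\le k^{1+3/\gamma}\ln^3k .
\end{equation}

\paragraph{The procedures.}
We define $\Choose$ together with a procedure $\Probe(v,x)$, which returns a nonnegative integer vector. If $v$ is a leaf with last request $i$, then $\Probe(v,x)$ returns the unit vector of page $i$ when $x(i)<1$, and returns $0$ otherwise.

Let $v$ have level $j\ge0$. Put $s=\eta/M_{j-1}$, and let $\Pi$ be the Euclidean projection onto $\{y\ge0:\|y\|_1\le B_j\}$. A \emph{run} at $(v,x)$ starts with $y_1=0$. In round $t=1,2,\dots$, it draws a fresh random child $w_t$ of $v$ and sets
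\[
g_t=\Probe(w_t,\,x+y_t),\qquad y_{t+1}=\Pi(y_t+s\,g_t).
\]
The run stops as soon as $D_j$ of the vectors $g_t$ are nonzero, in which case it is \emph{complete}. Otherwise it stops after $T$ rounds. Let $N\le T$ be the number of rounds, and let $\bar g=g_1+\dots+g_N$.
\begin{itemize}
\item[-] $\Choose(v,x)$ performs a run and returns $y_t$ for a uniformly random $t\in\{1,\dots,N\}$.
\item[-] $\Probe(v,x)$ starts a run, but before each round $t\ge2$ it abandons the run with probability $1/t$. It returns $\bar g$ if the run becomes complete without being abandoned, and returns $0$ otherwise.
\end{itemize}
The coins used for abandoning are independent of the run, and they allow round $t$ with probability $\prod_{u=2}^t(1-1/u)=1/t$. Hence, for every linear function $\Phi$,
\begin{equation}\label{eq-probe}
\E\,\Phi\big(\Probe(v,x)\big)=\E\Big[\mathbf 1_{\rm complete}\cdot\frac{\Phi(\bar g)}{N}\Big],
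\end{equation}
where the right side refers to a run that is never abandoned.

The first lemma says that a nonzero gradient is spread over many pages.

\begin{lemma}\label{lemma-spread}
At level $j\ge-1$, a nonzero output $g$ of $\Probe(v,x)$ satisfies $\|g\|_1=G_j$ and $\|g\|_\infty\le M_j$, and it is supported on pages $i$ with $x(i)<1$.
\end{lemma}
\begin{proof}
This is clear for leaves. For $j\ge0$, the claims on the mass and the support follow by induction, since $y_t\ge0$. We bound the entries of $\bar g$.

The projection has the form $y_{t+1}(i)=(y_t(i)+sg_t(i)-\theta_t)^+$ with $\theta_t\ge0$, and $\theta_t>0$ only if $\|y_{t+1}\|_1=B_j$. An entry of $y_t$ can grow only when it is below $1$, and then by at most $sM_{j-1}=\eta$. So all entries stay below $2$.

If $\theta_t>0$, then $y_{t+1}$ has at least $B_j/2$ positive entries, and the projection has lowered each of them by $\theta_t$. The projection removes mass at most $s\|g_t\|_1$. Thus $\theta_t\le2s\|g_t\|_1/B_j$. For every page $i$ we obtain
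\[
s\,\bar g(i)\le y_{N+1}(i)+\sum_{t\le N}\theta_t\le2+\frac{2sG_j}{B_j}.
\]
By (\ref{eq-G}), $\bar g(i)\le(2/\eta+4\Lambda)M_{j-1}\le M_j$.
\end{proof}

For a node $v$, let $x^*_v$ be the indicator vector of the union of the reference caches $A_{\tau(u)}$ over all proper ancestors $u$ of $v$. For a root, $x^*_v=0$. If $v$ has level $j\ge0$, let $S_v$ be the set of pages of $A_{\tau(v)}$ outside this union. Then
\begin{equation}\label{eq-S}
x^*_w=x^*_v+\mathbf 1_{S_v}\ \text{ for every child $w$ of $v$},\qquad |S_v|\le a_j .
\end{equation}
The size bound follows from (\ref{eq-speed}), because for $j<J$ the node $v$ starts fewer than $d^{j+1}$ requests after its parent.

The main lemma says that $\Probe$ returns an approximate subgradient of the cost, up to sign. Its error in each level is absorbed by a slack proportional to its own mass. Put $\eps_j=\eps-3(j+1)\eta$, so that $\eps_{-1}=\eps$ and $\eps_J=0$.

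\begin{lemma}\label{lemma-main}
Let $v$ be a node of level $j\ge-1$, let $x\ge0$, and define
\[
\Phi_{v,x}(g)=\sum_{i\in\M}g(i)\big((1+\eps)x^*_v(i)-x(i)-\eps_j\big).
\]
Then
\[
F(v,x)\le(1+\eps)F^*(v)+\E\,\Phi_{v,x}\big(\Probe(v,x)\big)+\frac{7(j+1)G_J}{T}.
\]
\end{lemma}
\begin{proof}
Let $v$ be a leaf with last request $i$. If $x(i)\ge1$, then $F(v,x)=0$ and $\Probe$ returns $0$. Otherwise the right side equals $(1+\eps)(F^*(v)+x^*_v(i))-x(i)-\eps$. The reference algorithm either faults on $i$ or holds $i$, so $F^*(v)+x^*_v(i)\ge1$. The right side is thus at least $1-x(i)=F(v,x)$.

Now let $j\ge0$ and consider a run at $(v,x)$. Let $Z_t=\Phi_{w_t,x+y_t}(g_t)$, and let $\mu_t$ be the expectation of $Z_t$ given the first $t-1$ rounds. Apply the induction hypothesis at $(w,x+y_t)$ and average over the random child $w$. By the definition of $\Choose$, this gives
\[
F(v,x)\le(1+\eps)F^*(v)+\E\Big[\frac1N\sum_{t\le N}\mu_t\Big]+\frac{7jG_J}{T}.
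\]
In view of (\ref{eq-probe}), we only need to prove that
\begin{equation}\label{eq-X}
\E X\le\frac{7G_j}{T},\qquad\text{where}\quad
X=\frac1N\Big(\sum_{t\le N}\mu_t-\mathbf 1_{\rm complete}\cdot\Phi_{v,x}(\bar g)\Big).
\end{equation}
By the support property in Lemma \ref{lemma-spread}, we have $|Z_t|\le2\|g_t\|_1\le2G_{j-1}$ and $|\Phi_{v,x}(\bar g)|\le2\|\bar g\|_1\le2G_j$. In particular, $X\le4G_j$ always.

\medskip\noindent\emph{Step 1: from $\mu_t$ to $Z_t$.}
The length $N$ depends on the gradients, so we need a bound that holds with high probability. Let $\lambda=\eta/(4G_{j-1})$, so that $|\lambda Z_t|\le1/2$. For $|u|\le1/2$ we have $e^{-u-u^2}\le1-u$. Hence the conditional expectation of $e^{-\lambda Z_t-\lambda^2Z_t^2}$ is at most $1-\lambda\mu_t\le e^{-\lambda\mu_t}$, and
\[
\exp\Big(\sum_{u\le t}\big(\lambda\mu_u-\lambda Z_u-\lambda^2Z_u^2\big)\Big)
\]
is a supermartingale. Since $N$ is a bounded stopping time, its value at time $N$ has expectation at most $1$. By Markov's inequality, with probability at least $1-1/T$,
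\begin{equation}\label{eq-martingale}
\sum_{t\le N}\mu_t\le\sum_{t\le N}Z_t+\lambda\sum_{t\le N}Z_t^2+\frac{\ln T}{\lambda}\le\sum_{t\le N}Z_t+2\eta G_j .
\end{equation}
For the last inequality, at most $D_j$ of the $Z_t$ are nonzero, so $\lambda\sum Z_t^2\le4\lambda D_jG_{j-1}^2=\eta G_j$. Also $(\ln T)/\lambda\le\eta\Lambda G_{j-1}\le\eta G_j$ by (\ref{eq-G}).

\medskip\noindent\emph{Step 2: regret.}
Let $z=(1+\eps)\mathbf 1_{S_v}$. By (\ref{eq-S}), $\|z\|_1\le B_j$ and $\|z\|_2^2\le4a_j$. The projection does not increase the distance to $z$, so
\[
\|y_{t+1}-z\|_2^2\le\|y_t-z\|_2^2-2s\ip{g_t}{z-y_t}+s^2\|g_t\|_2^2 .
\]
Lemma \ref{lemma-spread} gives $\|g_t\|_2^2\le M_{j-1}\|g_t\|_1$. Summing over $t$, and using (\ref{eq-G}) and $\Lambda\ge4/\eta^2$, we get
\[
\sum_{t\le N}\ip{g_t}{z-y_t}\le\frac{2a_jM_{j-1}}{\eta}+\frac{\eta G_j}{2}\le\eta G_j .
\]
By (\ref{eq-S}) and $\eps_{j-1}=\eps_j+3\eta$, it follows that
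\begin{equation}\label{eq-regret}
\sum_{t\le N}Z_t=\Phi_{v,x}(\bar g)-3\eta\|\bar g\|_1+\sum_{t\le N}\ip{g_t}{z-y_t}
\le\Phi_{v,x}(\bar g)-3\eta\|\bar g\|_1+\eta G_j .
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
When (\ref{eq-martingale}) holds, (\ref{eq-regret}) yields
\[
\sum_{t\le N}\mu_t\le\Phi_{v,x}(\bar g)+3\eta\big(G_j-\|\bar g\|_1\big).
\]
If the run is complete, then $\|\bar g\|_1=G_j$ and $X\le0$. If it is not complete, then $N=T$ and $X\le3G_j/T$. The event that (\ref{eq-martingale}) fails contributes at most $4G_j/T$ to $\E X$. This proves (\ref{eq-X}).
\end{proof}

For a root $v$ we have $x^*_v=0$ and $\eps_J=0$, so $\Phi_{v,0}$ vanishes identically. Lemma \ref{lemma-main} and (\ref{eq-GJ}) give, for large $k$,
\[
F(v,0)\le(1+\eps)F^*(v)+\frac{7(J+1)G_J}{T}\le(1+\eps)F^*(v)+\tfrac12k^{-c}.
\]

\paragraph{Running time.}
Let $C_j$ be the supremum, over inputs of level $j$, of the expected number of rounds executed by $\Probe$, including all recursive calls. Round $t$ is executed with probability at most $1/t$. Hence $C_{-1}=0$ and $C_j\le(1+\ln T)(1+C_{j-1})$, which gives $1+C_j\le(2+\ln T)^{j+1}$. By (\ref{eq-budgets}), for large $k$ a call to $\Choose$ executes in expectation at most $T(2+\ln T)^J\le Tk^{2/\gamma}$ rounds.

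Apart from recursion, a round makes at most $k$ sampler calls and handles vectors with at most $(J+1)G_J$ nonzero entries. In a run, $y_t$ changes at most $G_J$ times, and each projection multiplies its common denominator by an integer at most $G_J$. So all numbers have polynomial length. By (\ref{eq-GJ}), the expected time is $k^{O(c+1/\gamma)}$. This completes the proof of Proposition \ref{proposition-choose}. \qed

\subsection{Proof of Theorem \ref{theorem-lower}}
\label{section-lower}
We use the following standard consequence of the PCP theorem and parallel repetition \cite{almss,raz,feige}. A \emph{Label Cover} instance is a bipartite graph on $W\cup U$ with a map $\varphi_{wu}:[R]\to[R']$ on each edge. A labeling gives each $w\in W$ a label $r_w\in[R]$ and each $u\in U$ a label $r_u\in[R']$. It satisfies the edge $wu$ if $\varphi_{wu}(r_w)=r_u$. For every $\zeta>0$ there are constants $R,R',\Delta,\Delta'$ such that, on instances with all degrees equal to $\Delta$ in $W$ and to $\Delta'$ in $U$, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies less than a $\zeta$ fraction.

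Put $b=\beta+1$, $Q=8\alpha$ and $\zeta=1/(12b^2Q^b)$, and take such an instance. The notation below is local to this subsection. Define the constants
\[
H=R\Delta Q^{R'},\qquad N=2\big((b+1)^{2H}+b+\Delta'\big),\qquad m=\Delta Q^{R'}N .
\]

\paragraph{The source.}
A \emph{type} is a pair $(u,z)$ with $u\in U$ and $z\in[Q]^{R'}$. There are $N$ \emph{data pages} of each type. For $w\in W$, the types $(u,z)$ with $u$ adjacent to $w$ are \emph{local} to $w$. So are their $m$ pages, which we number from $1$ to $m$. A label $r\in[R]$ \emph{owes} the local type $(u,z)$ if $z(\varphi_{wu}(r))\ne1$.

There is also one \emph{name page} for each $w\in W$, and one \emph{signal page} for each of the $m^R$ maps $\psi:[R]\to[m]$. The source repeats the following \emph{epoch} independently.
\begin{itemize}
\item[-] It requests the name page of a uniformly random $w\in W$.
\item[-] At each later step, with probability $1/2$ it requests a uniformly random signal page $\psi$. We then say that each label $r$ \emph{points at} the local page numbered $\psi(r)$.
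\item[-] Otherwise, and in any case after $N$ signals, it requests a uniformly random ready page, and the epoch ends. A local page is \emph{ready} if every label that owes its type has pointed at it during this epoch.
\end{itemize}
Ready pages always exist, since no label owes a type with $z=(1,\dots,1)$. This is a Markov source whose state consists of the requests of the current epoch, so it has $O(|W|)$ states. We set
\[
k=|U|Q^{R'-1}N+|W|+m^R+N .
\]
Taking disjoint copies of the instance, we may assume that $|U|$ exceeds any given constant. As $|W|\le\Delta'|U|\le N|U|/2$, we then have $k\le2|U|Q^{R'-1}N$. Thus $\alpha k$ is at most a quarter of the number of data pages.

\paragraph{The Yes case.}
Fix a labeling that satisfies all edges. Call a page \emph{permanent} if it is a name page, a signal page, or a data page of a type $(u,z)$ with $z(r_u)=1$. Our algorithm never evicts a permanent page. In an epoch of $w$, after each signal it prefetches the page at which $r_w$ points, and keeps it until the epoch ends. This is a $(k,1)$-algorithm.

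Suppose that the last page of the epoch has type $(u,z)$ and is not permanent. Then $z(\varphi_{wu}(r_w))=z(r_u)\ne1$, so $r_w$ owes this type. Since the page is ready, it has been prefetched. Hence the only faults are first requests to permanent pages, and there are at most $k$ of them.

\paragraph{The No case.}
Consider a deterministic $(\alpha k,\beta)$-algorithm. At most $b$ pages enter its cache per request. Condition on the history before some epoch, and let $C$ be the cache at that moment. We use three definitions.
\begin{itemize}
\item[-] A type is \emph{open} if at least $N/2$ of its pages are outside $C$.
\item[-] A vertex $u\in U$ is \emph{good} if at least a quarter of its types are open.
\item[-] A vertex $w\in W$ is \emph{safe} if there is a nonempty set $T_w$ of at most $b$ labels such that every open type local to $w$ is owed by some label in $T_w$.
\end{itemize}
Since $C$ contains at most a quarter of the data pages, at most half of the types are not open. Therefore at least a third of the vertices of $U$ are good.

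\begin{lemma}\label{lemma-game}
If the epoch names a vertex $w$ that is not safe, then some sequence of at most $N$ signals leaves a ready page outside the cache just before the next request.
\end{lemma}
\begin{proof}
We build the sequence in stages $i=0,1,\dots$. Let $N_i=(b+1)^{2(H-i)}$. Before stage $i$, every open local type $\theta$ has a \emph{stock} of $N_i$ pages of this type outside the cache, and a set $\Gamma(\theta)$ of labels owing $\theta$. We maintain that every label which owes $\theta$ and is not in $\Gamma(\theta)$ has pointed at all pages of the stock. Initially $\Gamma(\theta)$ contains all labels owing $\theta$. The initial stocks exist because $N/2-b\ge N_0$.

If some $\Gamma(\theta)$ is empty, the stock of $\theta$ is ready and we are done. Otherwise, consider the bipartite graph joining each open local type $\theta$ to the labels in $\Gamma(\theta)$. We claim that it has a matching of size $b+1$. If not, K\H{o}nig's theorem gives a vertex cover of size at most $b$. Replace each type $\theta$ in this cover by a label in $\Gamma(\theta)$. We obtain at most $b$ labels that meet every set $\Gamma(\theta)$. Then $w$ is safe, a contradiction.

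Take such a matching, and let $h=N_i/(b+1)$. Issue $h$ signals in which each matched label points at $h$ distinct pages in the stock of its partner. The other labels point anywhere. The matched labels point at $(b+1)h$ distinct pages, while at most $bh$ pages enter the cache. So for some matched pair $(\theta,r)$, at least $h/(b+1)=N_{i+1}$ of the pages at which $r$ pointed are still outside the cache. Take $N_{i+1}$ of them as the new stock of $\theta$, and delete $r$ from $\Gamma(\theta)$. Every other type still has at least $N_i-bh=h\ge N_{i+1}$ stock pages outside the cache, and keeps $N_{i+1}$ of them.

Each stage deletes one of the at most $H$ edges, so we are done after at most $H$ stages. The number of signals is at most $\sum_iN_i/(b+1)\le N_0\le N$.
\end{proof}

\begin{lemma}\label{lemma-decode}
If at least $5/6$ of the vertices of $W$ are safe, then some labeling satisfies at least a $\zeta$ fraction of the edges.
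\end{lemma}
\begin{proof}
Let $u$ be good, and consider the sets $\varphi_{wu}(T_w)$ for its safe neighbors $w$. They are nonempty and have size at most $b$. If $(u,z)$ is open, then $z$ is not identically $1$ on any of them.

Choose a maximal family of pairwise disjoint sets among them, say with $h$ members. A uniformly random $z$ has the above property with probability at most $(1-Q^{-b})^h$. As $u$ is good, this is at least $1/4$, so $h\le2Q^b$. The union $T_u$ of the family has at most $2bQ^b$ labels. By maximality, it meets $\varphi_{wu}(T_w)$ for every safe neighbor $w$.

Choose $r_w\in T_w$ and $r_u\in T_u$ uniformly and independently wherever these sets are defined and nonempty, and label the other vertices arbitrarily. An edge between a safe vertex and a good vertex is satisfied with probability at least $1/(2b^2Q^b)$. By regularity, such edges form at least a $1/3-1/6=1/6$ fraction of all edges.
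\end{proof}

In the No case, Lemma \ref{lemma-decode} shows that the epoch names an unsafe vertex with probability at least $1/6$. By Lemma \ref{lemma-game}, the epoch then contains a fault with probability at least $\rho=(2m^R)^{-N}/(2m)$. This holds for every earlier history. An epoch has at most $N+2$ requests, so
\[
\optim_n(\alpha k,\beta)\ge\frac{\rho}{6}\Big\lfloor\frac{n}{N+2}\Big\rfloor\ge\delta n-1,
\qquad\text{where }\ \delta=\frac{\rho}{6(N+2)} .
\]
The constant $\delta$ depends only on $\alpha$ and $\beta$, which proves the NP-hardness.

For the last claim of the theorem, suppose that such an algorithm exists, and simulate it on $n=k^2$ requests with $p=1$. This takes expected polynomial time. The expected fraction of faults is $O(1/k)$ in the Yes case and at least $\delta-1/k^2$ in the No case. As $k$ can be made larger than any constant, $O(1/\delta^2)$ independent simulations distinguish the two cases with high constant probability. \qed

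\section{The multi-core case}
\label{section-multi-core}
Suppose that $\kappa$ cores share the cache and that each runs its own explicit Markov source, for instance one whose page frequencies follow a power law. The cores may share pages. They take turns in a fixed cyclic order, or the next core is drawn independently from a known distribution. Each request reveals its core.

The joint source may have exponentially many states in $\kappa$, so even listing them is infeasible. A sampler, however, only needs to store $\kappa$ states and advance one of them. Theorem \ref{theorem-upper} therefore gives the following.

\begin{corollary}\label{corollary-multi-core}
For such a system, the cache size, bandwidth and cost bounds of Theorem \ref{theorem-upper} hold for every $\kappa$. The expected time per request is polynomial in $k$ and in the total size of the $\kappa$ sources.
\end{corollary}

\section{The case of a learned sampler}
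\label{section-learned}
In the setting suggested in \cite{mari}, prefetching is guided by a model learned from past requests. Suppose that the sampler follows a model $\tilde\pi$, defined on all histories, while the requests follow a source $\pi$. Let ${\rm KL}_n$ be the Kullback--Leibler divergence ${\rm KL}(\pi\,\|\,\tilde\pi)$ between the two distributions of the history at time $n$. It equals the expected excess logarithmic loss of the model.

\begin{corollary}\label{corollary-learned}
With a sampler for $\tilde\pi$, Theorem \ref{theorem-upper} holds for the source $\pi$ with the additional term $3\sqrt{kn\cdot{\rm KL}_n}$ in the cost bound.
\end{corollary}
\begin{proof}
The resource bounds and Lemma \ref{lemma-rounding} do not depend on the distribution of the requests. Take a reference algorithm that is optimal for $\pi$ and defined on all histories, and apply Proposition \ref{proposition-choose} under $\tilde\pi$.

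Fix a shift. For a block $I$ of level $J$, let $\Delta_I$ be the total variation distance between the two distributions of the block, given the actual history before it. The expected costs of $f^\ell$ and of the reference algorithm on $I$ are functions of the history with values in $[0,d^J]$. Passing from $\tilde\pi$ to $\pi$ therefore adds at most $(2+\eps)d^J\Delta_I$ to the inequality between them.

There are at most $n/d^J$ such blocks within the first $n$ requests. Pinsker's inequality, the chain rule and the Cauchy--Schwarz inequality give $\sum_I\E\Delta_I\le\sqrt{(n/d^J)\,{\rm KL}_n}$. Since $d^J\le k$, the claim follows.
\end{proof}

In particular, the bound on the fault rate is unchanged whenever ${\rm KL}_n=o(n)$. For an unknown Markov chain of known order, the Krichevsky--Trofimov estimator \cite{kt} achieves ${\rm KL}_n=O(\log n)$, with a constant depending on the order and on $|\M|$.

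\section{Concluding remarks}
\label{section-conclusion}
A sampler is enough to prefetch almost as well as the best online algorithm, given a slightly larger cache and a factor $O(\log^{1+\gamma}k)$ more bandwidth. Unless ${\rm NP}\subseteq{\rm BPP}$, an unbounded factor is necessary for any polynomial-time algorithm with such a guarantee.

\paragraph{The gap in bandwidth.}
We do not determine the optimal growth of this factor. Theorem \ref{theorem-lower} concerns bandwidth $1$, so a bound of the form $O(p)+{\rm polylog}(k)$ remains possible. Its sources remember a constant number of past requests, and it does not cover first-order chains whose state is only the last page.

\paragraph{Future directions.}
The polynomial running time in Theorem \ref{theorem-upper} has a large exponent, and a practical version would need to reuse samples between blocks. The extra $\eps k$ cache slots provide the slack in Lemma \ref{lemma-main}. It would be interesting to know whether a constant ratio, up to the same additive error, is possible with cache size exactly $k$ and polylogarithmic bandwidth overhead.

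\appendix

\section{Proof of Lemma \ref{lemma-rounding}}
\label{appendix-rounding}
Give each page $i$ an independent threshold $\xi_i$, uniform in $(0,1]$, whose bits are drawn when needed. The target cache after request $t$ is $X_t=\{i:\xi_i\le f_t(i)\}$. Condition on the requests and on the vectors $f_t$, which are independent of the thresholds. Then $\Pr(\sigma_t\notin X_{t-1})=(1-f_{t-1}(\sigma_t))^+$.

Both $|X_t|$ and $|X_t\setminus X_{t-1}|$ are sums of independent Bernoulli variables, with means at most $K$ and $P$, respectively. For such a sum $Y$ with mean at most $\mu$,
\[
\E e^{\eps Y}\le e^{(e^\eps-1)\mu}\le e^{\eps(1+\eps)\mu},
\qquad\text{so}\qquad
\Pr\big(Y>(1+\eps)\mu+\eps^{-1}\ln T\big)\le\frac1T .
\]
Call a time $t\ge1$ \emph{bad} if $|X_t|>K'$ or $|X_t\setminus X_{t-1}|>P'$. Each time is bad with probability at most $2/T$.

The real cache $A'_t$ consists of $A'_{t-1}\cap X_t$ and as many further pages of $X_t$ as possible, subject to adding at most $P'+1$ pages and to $|A'_t|\le K'$. One more swap undoes an eviction forced by a fault, so bandwidth $P'+2$ suffices.

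Let $e_t=|X_t\setminus A'_t|$, with $e_0=0$. If $t$ is not bad, then $e_t\le K'$. Moreover, $|X_t\setminus A'_{t-1}|\le P'+e_{t-1}$ and all of $X_t$ fits in the cache, so $e_t\le(e_{t-1}-1)^+$. Hence $A'_t=X_t$ unless one of the times $t-K',\dots,t$ is bad. That event has probability at most $2(K'+1)/T$, which proves the lemma. \qed

\end{document}
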